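# Sharp covariance-free bounds on the height of peaks of a standardized field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak detection declares a local maximum of a noisy field significant when it is high enough. The null distribution of this height depends on the noise covariance, and calibrations that ignore the covariance are usually justified by letting the threshold grow. We ask how high peaks can be in the worst case, at a fixed threshold. For a smooth, centered, unit-variance Gaussian field on $\mathbb R^d$ with nondegenerate gradient, stationary or not, we prove that the height of a peak is smaller in likelihood ratio order than a $\chi$ variable with $m=d(d+3)/2$ degrees of freedom. This bound cannot be improved, and it gives the exact worst-case level of the Truncated Gaussian test of Green and Taylor. For $d\ge2$, a lower bound on the sectional curvature induced by the noise gives a smaller explicit bound, which is attained when $d=2$. For $t$ fields with at least $m$ degrees of freedom, the sharp covariance-free bound is Hotelling's law in dimension $m$.

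## 1 Introduction

Peak inference looks for signal at the local maxima of a smooth random field. A typical method keeps the peaks above a pre-threshold $v$ and reports those that also exceed a cutoff $u$. Choosing $u$ requires the distribution of the height of a peak of pure noise. That distribution depends on fourth derivatives of the covariance kernel, which are hard to estimate and may vary across the domain.

Green and Taylor (2025) calibrate $u$ with a Truncated Gaussian (TG) distribution whose mean is shifted by $d/v$. They prove that the resulting test has per-comparison error rate at most $\alpha+C/v^2$ for sufficiently large $v$. The test uses nothing about the noise except its dimension. However, both the constant $C$ and the meaning of "sufficiently large" depend on the covariance.

This raises a question: *over all standardized Gaussian fields, how large can the mean shift at a peak be?* Equivalently, what is the least favorable distribution for the height of a peak? We show that the largest shift at height $y>0$ is $\{d(d+3)/2-1\}/y$, and that its excess over $d/y$ is controlled by curvature.

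### 1.1 Summary of contributions

We work with smooth unit-variance Gaussian noise whose gradient is nondegenerate, and write $m=d(d+3)/2$.

- *A covariance-free bound.* Null peak heights are dominated by $\chi_m$, and this is sharp at every pair of thresholds (Theorem 1). In dimensions one, two and three the least favorable laws are $\chi_2$, $\chi_5$ and $\chi_9$.
- *A curvature comparison.* For $d\ge2$, each lower bound on sectional curvature gives an explicit smaller dominating law, valid at all heights. For $d=2$ it is sharp, and is the peak height law of a random wave (Theorem 2).
- *The level of the TG test.* We obtain its exact worst-case level. For $d=3$, $v=3$ and $\alpha=0.05$ this is about $0.134$ (Corollary 1).
- *Estimated variance.* For $t$ fields with $\nu\ge m$ degrees of freedom, the sharp bound is Hotelling's law in dimension $m$. For $d\ge2$, a curvature comparison holds above an explicit threshold (Theorem 3).

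### 1.2 Previous work

In one dimension, peak heights of a standardized process follow a one-parameter family running from the Gaussian to the Rayleigh law (Cartwright and Longuet-Higgins, 1956; Zhao et al., 2025). The case $d=1$ of Theorem 1 can be read off from this family. In higher dimensions, exact formulas are available for isotropic fields (Bardeen et al., 1986; Cheng and Schwartzman, 2018).

The closest recent work evaluates the peak height law for a given non-stationary covariance. Zhao et al. (2025) do so by Monte Carlo. Cheng, Yu and Cao (2026) reduce it to low-dimensional integrals on surfaces and prove that it is stable under perturbation. They also show that, for certain singular laws, the density vanishes to order four at the end of its support. This agrees with our exponent $m-1$ for $d=2$. Our concern is to optimize over the covariance, in any dimension.

A second line of work calibrates peaks by ratios of Euler characteristic densities (Worsley, 1994; Chumbley et al., 2010; Cheng and Schwartzman, 2015, 2017), with justification as the threshold grows. Taylor, Loftus and Tibshirani (2016) obtain exact pivots for the global maximum by conditioning on more of the field, which requires the covariance. The rules studied here use only the height.

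Our proofs borrow several ideas. The convexity of $\det X\cdot\mathbf 1(X\succ0)$ along rank-one directions appears in Šverák (1992). Comparison with a radial eigenfunction is in the spirit of S.-Y. Cheng (1975). Likelihood ratio order is transported by the composition formula of Karlin (1968). For $t$ fields we use Worsley's (1994) representation of the derivatives, and integration by parts for the Wishart law as in Haff (1979).

### 1.3 Outline

Section 2 sets up the problem. Sections 3–5 state the covariance-free bound, the curvature comparison and the results for $t$ fields. Section 6 discusses what remains open, and Sections 7–9 contain the proofs.

## 2 Peak detection with an unknown covariance

### 2.1 Signal-plus-noise model

We observe $Y_t=\mu_t+\epsilon_t$ on a compact set $\mathcal T\subset\mathbb R^d$ with non-empty interior. The signal $\mu$ is $C^3$. Throughout, the noise is *regular*: it is a centered Gaussian field with almost surely $C^3$ paths near $\mathcal T$, unit variance, and $\Lambda_t:=\mathrm{Cov}[\nabla\epsilon_t]\succ0$.

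Let $N_u(\mathcal B)$ count the local maxima of $Y$ in $\mathcal B$ with height above $u$. Let $\mathcal T_0$ be the set of points near which $\mu$ vanishes. The null per-comparison error rate of Green and Taylor is
$$\mathrm{PCER}_0(u,v)=\frac{\mathbb E N_u(\mathcal T_0)}{\mathbb E N_v(\mathcal T)},\qquad v\le u.$$
Write $\phi$ and $\Psi$ for the standard normal density and survival function. For $v>0$, the TG cutoff $u_{\rm TG}$ solves $\Psi(u_{\rm TG}-d/v)=\alpha\,\Psi(v-d/v)$.

### 2.2 Kac–Rice formula

Let $\widetilde\nabla^2$ be the Riemannian Hessian for the metric $\Lambda_t$, expressed in an orthonormal frame. Gaussian regression gives
$$-\widetilde\nabla^2\epsilon_t=\epsilon_tI+R_t,$$
where $R_t$ is a centered Gaussian symmetric matrix independent of $(\epsilon_t,\nabla\epsilon_t)$ (Adler and Taylor, 2007, Section 12.2). The law of $R_t$ may be degenerate. Define
$${\det}_+X=\det X\cdot\mathbf 1(X\succ0),\qquad G_t(X)=\mathbb E\,{\det}_+(X+R_t),\qquad g_t(y)=G_t(yI).$$
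Put $B_t=-\widetilde\nabla^2\mu_t$. By the Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5), peaks at location $t$ and height $y$ have intensity
$$\rho(t,y)=c_t\,\phi(y-\mu_t)\,G_t\big(B_t+(y-\mu_t)I\big),\tag{1}$$
where $c_t>0$ does not depend on $y$.

At a null point, the peak height therefore has density proportional to $g_t\phi$. Its logarithmic derivative is $-y+g_t'/g_t$, so $g_t'/g_t$ is the exact mean shift. The TG test replaces this function by the constant $d/v$.

### 2.3 Likelihood ratio order

For nonnegative functions, write $g\le_{\rm lr}\psi$ if $g(y')\psi(y)\le g(y)\psi(y')$ whenever $y<y'$. Where $\psi>0$, this says that $g/\psi$ is nonincreasing.

Suppose $g_t\le_{\rm lr}\psi$ on $(v,\infty)$ for every $t$. Integrating this inequality against $\phi(y)\phi(y')$ over $v<y<u<y'$, and then using (1), gives
$$\mathrm{PCER}_0(u,v)\le \mathbb S_\psi(u,v):=\frac{\int_u^\infty\psi\phi}{\int_v^\infty\psi\phi}.\tag{2}$$

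## 3 A covariance-free bound

Set
$$k=\frac{d(d+1)}2-1,\qquad m=d+k+1=\frac{d(d+3)}2.$$

**Theorem 1.** *For regular noise and every $t$, we have $1\le_{\rm lr}g_t\le_{\rm lr}y_+^{m-1}$. That is, the height of a null peak lies between $N(0,1)$ and $\chi_m$ in likelihood ratio order. Moreover, for all $-\infty\le v\le u<\infty$,*
$$\sup\,\mathrm{PCER}_0(u,v)=\frac{\mathbb P(\chi_m>u)}{\mathbb P(\chi_m>v)},\tag{3}$$
*where the supremum is over all signals and all regular noise fields on $\mathcal T$.*

The proof is in Section 7. Setting (3) equal to $\alpha$ gives the smallest cutoff that is valid for every covariance. The pre-threshold may be omitted by taking $v=-\infty$.

**Remark 1.** The number $m$ has a simple origin. The Hessian has $d(d+1)/2$ Gaussian coordinates, and weighting by its determinant adds $d$ degrees of freedom to their radial part. The supremum is approached when $R_t$ is traceless with large variance. For $d\ge2$ such a field is nearly harmonic, so it can have a local maximum only where it is unusually high.

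## 4 Comparison under a lower curvature bound

### 4.1 The comparison theorem

Let $d\ge2$. By the Gauss equation (Adler and Taylor, 2007, Lemma 12.2.1), the sectional curvature of the metric $\Lambda$ on the plane spanned by orthonormal $e,\tilde e$ is
$$\sec(e,\tilde e)=1+\mathbb E\big[(e^\top R_te)(\tilde e^\top R_t\tilde e)-(e^\top R_t\tilde e)^2\big].\tag{4}$$
For $a>0$, consider the following condition.

**(C$_a$)** $\ \sec(e,\tilde e)\ge1-a$ for all orthonormal $e,\tilde e$.

Through (4), this condition makes sense for any centered Gaussian symmetric matrix. Stationary fields are flat and satisfy (C$_1$). The Gaussian scale space field over the line (Siegmund and Worsley, 1995) has curvature $-2$ and satisfies (C$_3$).

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^k$, and put
$$p(\tau)=\mathbb E(1+i\tau\Theta_1)^d.$$
By Laplace's integral, $\cos^d\theta\;p(\tan\theta)$ is a Gegenbauer polynomial of degree $d$ in $\cos\theta$. Hence $p$ has a smallest positive zero $\tau_*$, and this zero is simple. Define $w(y)=0$ for $y\le0$, and
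$$w(y)=y^d\,\mathbb E\big[p(\chi_k/y);\ \chi_k<\tau_*y\big]\quad(y>0),\qquad w_a(y)=a^{d/2}w(y/\sqrt a).$$
For $y>0$ this gives
$$w(y)=y^2-1+e^{-y^2}\quad(d=2),\qquad w(y)=y\,\mathbb E\big(y^2-\tfrac35\chi_5^2\big)_+\quad(d=3).$$
Let $\mathrm{He}_d$ be the monic Hermite polynomial for the weight $\phi$, and let $x_d$ be its largest zero.

**Theorem 2.** *Let $d\ge2$ and $a>0$.*

1. *If regular noise satisfies* (C$_a$) *at $t$, then $g_t\le_{\rm lr}w_a$ on $\mathbb R$.*
2. *We have $w_a\le_{\rm lr}y_+^{m-1}$ on $\mathbb R$, and $w_a\le_{\rm lr}\mathrm{He}_d(\cdot/\sqrt a)$ on $(\sqrt a\,x_d,\infty)$.*
3. *If $d=2$, then for all $v\le u$ the supremum of $\mathrm{PCER}_0(u,v)$, over signals and regular noise satisfying* (C$_a$) *on $\mathcal T$, equals $\mathbb S_{w_a}(u,v)$.*

The proof is in Section 8. Its main observation is that (C$_a$) makes the Kac–Rice weight ${\det}_+$ subharmonic, as a function of the height and the Gaussian coordinates of $R_t$.

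**Remark 2.** For $d=2$, the equality $g_t=w_a$ holds when the curvature is $1-a$ and $R_t$ is traceless with a rotation-invariant law. This is the case for isotropic Gaussian Laplace eigenfunctions. In particular, Berry's (1977) random wave, with covariance $J_0(\|s-t\|)$, has the highest peaks in likelihood ratio order among all regular planar fields of nonnegative curvature.

### 4.2 The level of the Truncated Gaussian test

**Corollary 1.** *Fix $\alpha\in(0,1)$ and put $L=\log(1/\alpha)$. For every $v>0$, the worst-case level of the TG test over regular noise is (3) evaluated at $u=u_{\rm TG}$. It is at most $\alpha$ if $d=1$. As $v\to\infty$ it equals*
$$\alpha\Big[1+\frac{(d-1)(d+2)L}{2v^2}+O(v^{-4})\Big].$$
*For $d\ge2$ and fixed $a>0$, the worst-case level over regular noise satisfying* (C$_a$) *on $\mathcal T$ is*
$$\alpha\Big[1+\frac{dL\{a(d-1)-1-L/2\}}{v^4}+O(v^{-6})\Big].$$

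Thus Green and Taylor's second-order bound holds uniformly over all covariances, and for $d\ge2$ its order cannot be improved uniformly. Under a curvature bound the worst-case error is of fourth order. For nonnegatively curved noise and $\alpha<e^{-2(d-2)}$, the TG test has level at most $\alpha$ once $v$ exceeds a constant depending only on $d$ and $\alpha$.

The table evaluates (3), and the Hermite bound of Theorem 2, at $v=3$ and $\alpha=0.05$.

| $d$ | $u_{\rm TG}$ | Worst-case level | Bound under (C$_1$) | Smallest covariance-free cutoff |
|---|---|---|---|---|
| 1 | 3.88 | 0.048 | – | 3.87 |
| 2 | 3.96 | 0.071 | 0.046 | 4.07 |
| 3 | 4.05 | 0.134 | 0.047 | 4.41 |

### 4.3 The mean shift under the alternative

The same bounds apply when signal is present.

**Proposition 1.** *Suppose the noise is regular and $B_t\succeq\beta I$ for some $\beta\in\mathbb R$. Then, as functions of $z$,*
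$$1\le_{\rm lr}G_t(B_t+zI)\le_{\rm lr}(z+\beta)_+^{m-1}.$$
*If $d\ge2$ and* (C$_a$) *holds at $t$, the right side can be replaced by $w_a(z+\beta)$.*

Taking $\beta=0$ shows that, wherever the signal is concave in the induced metric, the error $Y_t-\mu_t$ at a peak lies between $N(0,1)$ and $\chi_m$.

Near a high-curvature true peak, Green and Taylor find that the determinant term shifts the mean by approximately $\mathrm{tr}(H_{t|y}^{-1}\Lambda_t)$. Here $H_{t|y}$ is the conditional mean of the negative Hessian. Proposition 1 places the exact shift between $0$ and $(m-1)/\lambda_{\min}(\Lambda_t^{-1}H_{t|y})$ whenever $H_{t|y}\succ0$, for every covariance and signal strength.

## 5 Fields standardized by an estimated variance

Let $\epsilon^{(0)},\dots,\epsilon^{(\nu)}$ be independent copies of a regular noise field. The null $t$ field is
$$T=\sqrt\nu\,\epsilon^{(0)}/V,\qquad V^2=\sum_{i=1}^\nu(\epsilon^{(i)})^2.$$
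Let $\Pi(u,v)$ be the expected number of peaks of $T$ above $u$, divided by the expected number above $v$.

Write $\vartheta=z\,\frac{d}{dz}$. For $d\ge2$ and $\nu\ge m$, let $q$ be the monic polynomial of degree $d$ that solves
$$aq''+(d-\vartheta)(\nu-2-\vartheta)q=0.\tag{5}$$
Comparing coefficients determines $q$ uniquely. Let $z_*\ge0$ be the smallest number such that $q>0$ on $(z_*,\infty)$.

**Theorem 3.** *Let $\nu\ge m$ and $v\le u$.*

1. *Let $\mathsf H=\sqrt\nu\,\chi_m/\chi_{\nu+1-m}$, with independent $\chi$ variables, so that $\mathsf H^2$ has Hotelling's $T^2(m,\nu)$ law. The supremum of $\Pi(u,v)$ over regular noise is $\mathbb P(\mathsf H>u)/\mathbb P(\mathsf H>v)$.*
2. *If $d\ge2$,* (C$_a$) *holds on $\mathcal T$, and $v\ge\sqrt\nu z_*$, then*
$$\Pi(u,v)\le\frac{\int_{u/\sqrt\nu}^\infty q(z)(1+z^2)^{-(\nu+1)/2}dz}{\int_{v/\sqrt\nu}^\infty q(z)(1+z^2)^{-(\nu+1)/2}dz}.$$

The proof is in Section 9.

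**Remark 3.** For $d=3$ and $a=1$ we have $q(z)=z^3-3z/(\nu-3)$. The numerator above is then proportional to
$$\Big(\frac{\nu-1}\nu u^2-1\Big)\Big(1+\frac{u^2}\nu\Big)^{-(\nu-1)/2},$$
which is Worsley's (1994) Euler characteristic density. The ratio of these densities is therefore a valid peak p-value for three-dimensional $t$ fields whenever $\nu\ge9$, $v\ge\sqrt{3\nu/(\nu-3)}$, and the noise has nonnegative curvature.

## 6 Summary and discussion

Peak heights can be calibrated at fixed thresholds with no knowledge of the covariance, and Theorems 1 and 3 identify the smallest valid cutoffs. Lower cutoffs are available when the induced curvature is bounded below.

We have proved that $w_a$ is sharp only for $d=2$. For $d\ge3$ it gives the correct worst-case level to the order stated in Corollary 1, but we do not know whether random waves are exactly least favorable. We do not claim sharpness in part 2 of Theorem 3. Finally, our guarantees concern ratios of expected counts. Control of the false discovery rate in a fixed domain would also involve the dependence between peaks.

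## 7 Proofs for Section 3

We drop the subscript $t$, so that $R$ is an arbitrary centered Gaussian symmetric matrix. The variables $\zeta,\xi_j$ are independent standard normals, $\phi_k$ is the standard normal density on $\mathbb R^k$, and $c$ is a positive constant that may change between formulas. Write $P_sh(y)=\mathbb Eh(y+\sqrt s\,\zeta)$.

The function ${\det}_+$ is locally Lipschitz, positively homogeneous of degree $d$, and nondecreasing in the positive semidefinite order.

### 7.1 Preliminaries

**Lemma 1 (Karlin, 1968).** *Suppose $g\le_{\rm lr}\psi$ and let $\lambda$ be a measure. Put $\hat g(\theta)=\int e^{\theta z}g(z)\,\lambda(dz)$, and define $\hat\psi$ likewise. Then $\hat g\le_{\rm lr}\hat\psi$ wherever both are finite. In particular $P_sg\le_{\rm lr}P_s\psi$.*

*Proof.* For $\theta<\theta'$, the difference $\hat g(\theta)\hat\psi(\theta')-\hat g(\theta')\hat\psi(\theta)$ equals
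$$\iint_{z<z'}\big[g(z)\psi(z')-g(z')\psi(z)\big]\big[e^{\theta z+\theta'z'}-e^{\theta z'+\theta'z}\big]\lambda(dz)\lambda(dz')\ge0.$$
For the last claim take $\theta=y/s$ and $\lambda(dz)=e^{-z^2/2s}dz$. ∎

**Lemma 2.** *For every symmetric $X\ne0$ there are $s\ge0$ and symmetric matrices $A_1,\dots,A_k$ such that*
$$R\overset d=A(\xi)+\sqrt s\,\zeta X,\qquad A(x):=\sum_{j=1}^kx_jA_j.$$

*Proof.* The symmetric matrices form a space of dimension $k+1$. If $R$ is degenerate, take $s=0$ and allow some $A_j$ to vanish. Otherwise, expand $R$ in a basis that is orthonormal for its inverse covariance and contains a positive multiple of $X$. ∎

**Lemma 3.** *For every symmetric $X\neq0$, the function $G(zX)/z^{m-1}$ is nonincreasing on $(0,\infty)$.*

*Proof.* Use Lemma 2 and put $g_0(z)=\mathbb E\,{\det}_+(zX+A(\xi))$. For $z>0$, substituting $\xi=zx$ gives
$$g_0(z)=z^{d+k}\int{\det}_+(X+A(x))\,\phi_k(zx)\,dx.\tag{6}$$
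The integral is nonincreasing in $z$, so $g_0\le_{\rm lr}z_+^{m-1}$ on $\mathbb R$. By Lemma 1,
$$G(zX)=P_sg_0(z)\le_{\rm lr}\mathbb E(z+\sqrt s\,\zeta)_+^{m-1}.$$
Dividing the right side by $z^{m-1}$ gives $\mathbb E(1+\sqrt s\,\zeta/z)_+^{m-1}$. This is an even convex function of $1/z$, so it is nonincreasing in $z>0$. ∎

**Lemma 4.** *Given $R$, there are regular noise fields on $\mathcal T$ for which, under $\mu\equiv0$, $\mathrm{PCER}_0(u,v)$ converges to $\mathbb S_g(u,v)$. If $R$ satisfies* (C$_a$)*, these fields can be chosen to satisfy* (C$_a$) *on $\mathcal T$.*

*Proof.* Take $\xi_0,\dots,\xi_d$ independent of $R$, and divide
$$\xi_0+\sum_{j=1}^d\xi_jt_j-\tfrac12t^\top Rt$$
by its standard deviation. The resulting field $\epsilon$ has $\Lambda_0=I$ and $R_0=R$.

Now consider $t\mapsto\epsilon_{\eta t}$. As $\eta\to0$, the covariance of its residual Hessian converges to that of $R$, and its gradient covariance divided by $\eta^2$ converges to $I$. Both limits are uniform on $\mathcal T$. The first claim follows from (1) and dominated convergence.

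For the second claim, apply this construction to $(1-\delta)R$, which satisfies (C$_a$) strictly, and then let $\delta\to0$. ∎

### 7.2 Proof of Theorem 1

Monotonicity of ${\det}_+$ shows that $g$ is nondecreasing. Lemma 3 with $X=I$ gives $g\le_{\rm lr}y_+^{m-1}$. Since $y_+^{m-1}\phi(y)$ is proportional to the $\chi_m$ density, (2) gives the upper bound in (3).

For sharpness, let $A_1,\dots,A_k$ be a basis of the traceless symmetric matrices, and take $R=\sigma A(\xi)$. Fix $X\succ0$. For $z\le0$ the matrix $zX+R$ has nonpositive trace, so $G(zX)=0$. For $z>0$, as $\sigma\uparrow\infty$,
$$\sigma^kG(zX)=z^{m-1}\int{\det}_+(X+A(x))\,\phi_k(zx/\sigma)\,dx\ \uparrow\ c\,(z\,\mathrm{tr}X)^{m-1}.\tag{7}$$
To evaluate the limit, translate away the traceless part of $X$ and rescale. The constant is finite because positive definite matrices of fixed trace form a bounded set.

Taking $X=I$, monotone convergence shows that $\mathbb S_g(u,v)$ tends to the right side of (3). Lemma 4 completes the proof. ∎

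## 8 Proofs for Section 4

Write $\det''[A,B]$ for the second derivative of $\det$ at a symmetric matrix $X$. In an orthonormal eigenbasis $e_1,\dots,e_d$ of $X$, with eigenvalues $\lambda_1,\dots,\lambda_d$,
$${\det}''[A,B]=\sum_{i\ne j}\pi_{ij}(A_{ii}B_{jj}-A_{ij}B_{ij}),\qquad\pi_{ij}=\prod_{l\ne i,j}\lambda_l.\tag{8}$$
If $R=\sum_j\xi_jA_j$ satisfies (C$_a$), it follows from (4) that at every $X\succ0$,
$$a\,{\det}''[I,I]+\sum_j{\det}''[A_j,A_j]=\sum_{i\ne j}\pi_{ij}\{a-1+\sec(e_i,e_j)\}\ge0.\tag{9}$$

### 8.1 Comparison for a degenerate residual Hessian

**Lemma 5.** *If $R=\sum_{j=1}^k\xi_jA_j$ satisfies* (C$_a$)*, then $g\le_{\rm lr}w_a$.*

*Proof.* By rescaling $R$, assume $a=1$.

*Subharmonicity.* Let $\mathcal F(y,x)={\det}_+(yI+A(x))$ on $\mathbb R\times\mathbb R^k$. Along any line, ${\det}_+$ equals a positive polynomial on an open interval and is zero elsewhere. The polynomial vanishes at the finite endpoints of that interval, so the derivative can only jump upward there. Thus the distributional second derivative along the line is at least $\mathbf 1(X\succ0)\det''$. Summing over the $k+1$ coordinate directions and using (9) gives $\Delta\mathcal F\ge0$ as a distribution.

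*Radial comparison.* Averaging $\mathcal F$ over rotations of $x$ preserves subharmonicity. For $y>0$ the average is $y^d\sigma(\|x\|/y)$, where $\sigma(\tau)=\mathbb E\,{\det}_+(I+\tau A(\Theta))$. Its Laplacian is $y^{d-2}(\mathcal M\sigma)(\|x\|/y)$, with
$$\mathcal M\sigma=(1+\tau^2)\sigma''+\Big(\frac{k-1}\tau-2(d-1)\tau\Big)\sigma'+d(d-1)\sigma.$$
Hence $\mathcal M\sigma\ge0$ on $(0,\infty)$. Also $\mathcal Mp=0$, because $(y+i\,x^\top\Theta)^d$ is harmonic.

Put $\omega(\tau)=\tau^{k-1}(1+\tau^2)^{-(k-1)/2-(d-1)}$. On $(0,\tau_*)$ we have, as distributions,
$$\big[\omega(\sigma'p-\sigma p')\big]'=\frac{\omega\,p\,\mathcal M\sigma}{1+\tau^2}\ge0.$$
The bracket tends to zero at the origin, since $\sigma$ is Lipschitz on $[0,\tau_*]$ and $k\ge2$. So the bracket is nonnegative, and $\sigma/p$ is nondecreasing on $(0,\tau_*)$. With $p_*=p\,\mathbf 1_{(0,\tau_*)}$, this says that $p_*\le_{\rm lr}\sigma$ on $(0,\infty)$.

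*Gaussian averaging.* For $y>0$ we have $g(y)=y^d\,\mathbb E\sigma(\chi_k/y)$. Therefore
$$g(y)=c\,y^{d+k}\!\int_0^\infty\!\sigma(\tau)\tau^{k-1}e^{-y^2\tau^2/2}d\tau,\qquad w(y)=c\,y^{d+k}\!\int_0^\infty\! p_*(\tau)\tau^{k-1}e^{-y^2\tau^2/2}d\tau.\tag{10}$$
Apply Lemma 1 with $z=\tau^2$ and $\theta=-y^2/2$. It shows that $g/w$ is nondecreasing in $\theta$, and hence nonincreasing in $y>0$. Since $w$ vanishes on $(-\infty,0]$, the order holds on $\mathbb R$. ∎

### 8.2 Properties of the comparison function

**Lemma 6.** *The function $b=w''-yw'+dw$ equals $c\,y_+^{d+k-2}e^{-\tau_*^2y^2/2}$, and $b\le_{\rm lr}w$.*

*Proof.* By (10), $w$ is $y_+^{d+k}$ times an entire function, and $d+k\ge4$. So $w$ is $C^2$ on $\mathbb R$. The same formula shows that its first two derivatives grow at most polynomially.

For $y>0$, write $w(y)=\int\mathcal Z(y,x)\phi_k(x)dx$, where $\mathcal Z=y^dp_*(\|x\|/y)$. Euler's identity and Gaussian integration by parts give
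$$dw-yw'=\int x^\top\nabla_x\mathcal Z\;\phi_k=\int\Delta_x\mathcal Z\;\phi_k.$$
Hence
$$b(y)=\int\Delta\mathcal Z\;\phi_k=y^{d-2}\int(\mathcal Mp_*)(\|x\|/y)\,\phi_k(x)\,dx.$$
The distribution $\mathcal Mp_*$ is a point mass at $\tau_*$ of size $(1+\tau_*^2)|p'(\tau_*)|$. Integrating in polar coordinates gives the formula for $b$. Finally, by (10),
$$\frac{w(y)}{b(y)}=c\,y^2\int_0^{\tau_*}p(\tau)\tau^{k-1}e^{y^2(\tau_*^2-\tau^2)/2}d\tau,$$
which is increasing in $y>0$. ∎

**Lemma 7.** *For all $a,s>0$, we have $P_sw_{a+s}\le_{\rm lr}w_a$.*

*Proof.* Let $U_s=P_sw_{a+s}$ and $b_a(y)=a^{d/2-1}b(y/\sqrt a)$. Direct differentiation gives $\partial_aw_a+\frac12w_a''=\frac12b_a$. By the heat equation, $\partial_sU_s=\frac12P_sb_{a+s}$.

Lemmas 6 and 1 now show that $\partial_s\log U_s(y)$ is nonincreasing in $y$. For $0<y<y'$, the ratio $U_s(y')/U_s(y)$ is therefore nonincreasing in $s$. It tends to $w_a(y')/w_a(y)$ as $s\downarrow0$. ∎

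### 8.3 Proof of Theorem 2

*Part 1.* By Lemma 2, write $R=R_0+\sqrt s\,\zeta I$ with $R_0=A(\xi)$. The second summand contributes exactly $s$ to (4), so $R_0$ satisfies (C$_{a+s}$). Put $g_0(y)=\mathbb E\,{\det}_+(yI+R_0)$. Lemma 5 gives $g_0\le_{\rm lr}w_{a+s}$. Lemmas 1 and 7 then give
$$g=P_sg_0\le_{\rm lr}P_sw_{a+s}\le_{\rm lr}w_a.$$
All three functions are positive on $(0,\infty)$, and $w_a$ vanishes elsewhere. Hence $g\le_{\rm lr}w_a$.

*Part 2.* Take $a=1$ without loss of generality. The first claim is immediate from (10). For the second, use Hermite's equation $\mathrm{He}_d''-y\,\mathrm{He}_d'+d\,\mathrm{He}_d=0$ to obtain
$$\big[\phi\,(w'\mathrm{He}_d-w\,\mathrm{He}_d')\big]'=\phi\,b\,\mathrm{He}_d\ge0\quad\text{on }(x_d,\infty).$$
The bracket vanishes at infinity, so it is nonpositive on this interval.

*Part 3.* Take
$$R=\sqrt{a/2}\begin{pmatrix}\xi_1&\xi_2\\ \xi_2&-\xi_1\end{pmatrix}.$$
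Its curvature is $1-a$. For $y>0$ we have $g(y)=\mathbb E(y^2-a\chi_2^2/2)_+=w_a(y)$, and $g$ vanishes for $y\le0$. Now apply (2) and Lemma 4. ∎

### 8.4 Proof of Corollary 1

The exact level is given by Theorem 1. The TG reference density is proportional to $e^{dy/v}\phi(y)$ on $(v,\infty)$. For $d=1$ we have $y\le_{\rm lr}e^{y/v}$ on this interval, so the level is at most $\alpha$.

For the expansions, let $\mathsf Y$ follow the TG reference law and put $\mathsf E=v(\mathsf Y-v)$. The density of $\mathsf E$ is proportional to $\exp\{-(1-d/v^2)x-x^2/(2v^2)\}$ on $x>0$. Its upper $\alpha$ quantile is therefore $x_\alpha=L+O(v^{-2})$, and
$$\mathbb E[\mathsf E\mid\mathsf E>x_\alpha]-\mathbb E\mathsf E=L+O(v^{-2}),\qquad\mathbb E[\mathsf E^2\mid\mathsf E>x_\alpha]-\mathbb E\mathsf E^2=L^2+2L+O(v^{-2}).$$
For a positive function $\psi$, put $\ell=\log\{\psi(v+\mathsf E/v)/\psi(v)\}-d\mathsf E/v^2$. Then
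$$\mathbb S_\psi(u_{\rm TG},v)=\alpha\,\frac{\mathbb E[e^\ell\mid\mathsf E>x_\alpha]}{\mathbb Ee^\ell}.$$
Since $\mathrm{He}_d(y)=y^d-\binom d2y^{d-2}+\cdots$, Taylor expansion gives
$$\ell=\frac{k\mathsf E}{v^2}+O\Big(\frac{\mathsf E^2}{v^4}\Big)\quad\text{for }\psi=y^{m-1},$$
$$\ell=\frac{d\{a(d-1)\mathsf E-\mathsf E^2/2\}}{v^4}+O\Big(\frac{1+\mathsf E^3}{v^6}\Big)\quad\text{for }\psi=\mathrm{He}_d(\cdot/\sqrt a).$$
In both cases $|\ell|\le c\,\mathsf E/v^2$ for large $v$, so $e^\ell$ may be expanded inside the expectations. As $k=(d-1)(d+2)/2$, this proves the first expansion. With Theorem 2, it also proves the upper bound in the second.

For the matching lower bound, let $R^\circ$ be the residual Hessian of a fixed regular stationary field. Then $\mathbb E\det(yI+R^\circ)=\mathrm{He}_d(y)$ (Adler and Taylor, 2007, Corollary 11.6.3). The matrix $R=\sqrt aR^\circ$ satisfies (C$_a$). By the Cauchy–Schwarz inequality and a Gaussian tail bound, it has
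$$g(y)=a^{d/2}\mathrm{He}_d(y/\sqrt a)+O(e^{-cy^2})\quad\text{as }y\to\infty.$$
Lemma 4 completes the proof. ∎

### 8.5 Proof of Proposition 1

The lower bound follows from monotonicity of ${\det}_+$. For the upper bound, take $z<z'$ with $\ell:=z+\beta>0$, and put $\ell'=z'+\beta$. The matrix $X=B+zI$ satisfies $X\succeq\ell I$, so $B+z'I\preceq(\ell'/\ell)X$.

Let $C=(X/\ell)^{-1/2}\preceq I$ and $\tilde g(y)=\mathbb E\,{\det}_+(yI+CRC)$. Then
$$\frac{G(B+z'I)}{G(B+zI)}\le\frac{G(\ell'X/\ell)}{G(X)}=\frac{\tilde g(\ell')}{\tilde g(\ell)}.$$
By Lemma 3, the right side is at most $(\ell'/\ell)^{m-1}$.

For $CRC$, the expectation in (4) equals $\|Ce\wedge C\tilde e\|^2\le1$ times the corresponding expectation for $R$ on the span of $Ce$ and $C\tilde e$. So $CRC$ inherits (C$_a$) from $R$. In that case the argument for part 1 of Theorem 2 bounds the right side by $w_a(\ell')/w_a(\ell)$. ∎

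## 9 Proofs for Section 5

### 9.1 Intensity of peaks

Put $r=\nu-1$ and $Z=T/\sqrt\nu$. Since $\nu>d$, the field $V$ almost surely has no zeros. Given $\epsilon^{(1)},\dots,\epsilon^{(\nu)}$, the field $Z$ is Gaussian with nondegenerate gradient, so the Kac–Rice formula applies.

Fix $t$ and work in an orthonormal frame. The variable $S=\sum_{i=0}^\nu(\epsilon_t^{(i)})^2\sim\chi^2_{r+2}$ is independent of $Z_t$, whose density is $c(1+z^2)^{-(\nu+1)/2}$. Condition on all the values at $t$, with $Z_t=z$. Rotate the last $\nu$ fields so that their values are $(V,0,\dots,0)$. Then $V\sqrt{1+z^2}=\sqrt S$, and
$$V\nabla Z=\nabla\epsilon^{(0)}-z\nabla\epsilon^{(1)},\qquad\widetilde\nabla^2V=\widetilde\nabla^2\epsilon^{(1)}+Q/V.$$
Here $Q=\sum_{i=1}^r\eta_i\eta_i^\top$, and the vectors $\eta_i=\nabla\epsilon^{(i+1)}$ are independent standard normal.

At a critical point of $Z$,
$$-V\widetilde\nabla^2Z=R^{(0)}-zR^{(1)}+zQ/V\overset d=\sqrt{1+z^2}\,\big(R+zQ/\sqrt S\big).$$
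The conditional density of $\nabla Z$ at zero is $cV^d(1+z^2)^{-d/2}$, which cancels the scale factor in the determinant. Peaks of $Z$ therefore have intensity
$$c\sqrt{\det\Lambda_t}\,(1+z^2)^{-(\nu+1)/2}F(z),\qquad F(z)=\mathbb E\,G\big(zQ/\sqrt S\big),\tag{11}$$
with $Q$ and $S$ independent.

### 9.2 Proof of Theorem 3: covariance-free bound

Lemma 3, applied conditionally on $(Q,S)$, gives $F\le_{\rm lr}z_+^{m-1}$. The density of $\mathsf H/\sqrt\nu$ is proportional to $z_+^{m-1}(1+z^2)^{-(\nu+1)/2}$. The upper bound now follows from (11) as in (2).

For sharpness, use (7) with $X=Q/\sqrt S$. The moment $\mathbb E(\mathrm{tr}\,Q/\sqrt S)^{m-1}$ is finite because $\nu\ge m$. Hence $\sigma^kF(z)\uparrow c\,z_+^{m-1}$. Monotone convergence and the fields constructed in Lemma 4 give the matching lower bound. ∎

### 9.3 Proof of Theorem 3: curvature bound

We will show that on $(0,\infty)$,
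$$aF''+(d-\vartheta)(r-1-\vartheta)F\ge0,\tag{12}$$
and deduce that $F/q$ is nonincreasing on $(z_*,\infty)$.

*Reduction.* This monotonicity survives pointwise limits. We may therefore add to $R$ a small multiple of an independent matrix $W+\zeta I$, where $W$ is a GOE matrix with off-diagonal variance one. The addition leaves (4) unchanged. So we assume that $R$ has a density $\varphi$.

*Notation and scaling.* Let $X=zQ+R$, and let $\partial\mathcal P$ be the boundary of the positive definite cone. Almost every point of $\partial\mathcal P$ has a one-dimensional kernel, spanned by a unit vector $x$. The inward unit normal there is $xx^\top$, for the Frobenius inner product. The gradient of $\det$ there is $\pi\,xx^\top$, where $\pi$ is the product of the nonzero eigenvalues.

With $\mathcal H$ denoting surface measure, write
$$\langle\psi\rangle=\mathbb E[\psi(X,Q);\,X\succ0],\qquad\langle\psi\rangle_\partial=\mathbb E\int_{\partial\mathcal P}\psi(X,Q)\,\varphi(X-zQ)\,d\mathcal H(X).$$
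Differentiating $\mathbf 1(X\succ0)$ in a direction $A$ produces the boundary measure $(x^\top Ax)\,d\mathcal H$.

Suppose $\psi\ge0$ is homogeneous of degree $j$ in $X$. Substituting $X=zX'$ shows that $\langle\psi\rangle/z^{j+k+1}$ and $\langle\psi\rangle_\partial/z^{j+k}$ are nonincreasing, because $\varphi(z(X'-Q))$ is nonincreasing in $z$.

Let $\mathcal C$ be the class of nonnegative smooth functions $h$ for which $h(z)/z^{m-2}$ is nonincreasing. Put $\mathcal D=r-1-\vartheta$. Since $r-1\ge m-2$,
$$\mathcal Dh\ge0\quad\text{for all }h\in\mathcal C.\tag{13}$$
Define
$$F_0=\langle\det\rangle,\qquad J_0=\langle{\det}''[Q,Q]\rangle,\qquad J_1=\langle{\det}''[Q,I]\rangle,\qquad J_2=\langle{\det}''[I,I]\rangle.$$
After the substitution above, each application of $\vartheta$ multiplies the integrand by a polynomial in $R$. Thus $\vartheta^jF_0=O(1+z^d)$ and $\vartheta^jJ_2=O(1+z^{d-2})$ for each $j$. Since $r\ge d+2$, these bounds justify the differentiation and integration by parts over $S$ below.

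*Integration by parts in $R$.* Differentiating twice in $z$ gives
$$F_0''=J_0+\langle\pi(x^\top Qx)^2\rangle_\partial\ge J_0.\tag{14}$$
Write $R=\sum_j\xi_jA_j$. Euler's identity and integration by parts in the $\xi_j$ give
$$(d-\vartheta)F_0=\sum_j\langle{\det}''[A_j,A_j]\rangle+\sum_j\langle\pi(x^\top A_jx)^2\rangle_\partial.$$
After adding $aJ_2$, the interior integrand is nonnegative by (9) and has degree $d-2$. The boundary integrand is nonnegative and has degree $d-1$. Hence $(d-\vartheta)F_0+aJ_2\in\mathcal C$, and (13) gives
$$\mathcal D(d-\vartheta)F_0\ge-a\,\mathcal DJ_2.\tag{15}$$

*Integration by parts in $Q$.* Let $M_{ij}=\partial Q/\partial\eta_{ij}=e_j\eta_i^\top+\eta_ie_j^\top$, where the $e_j$ are the coordinate vectors. Then
$$\tfrac12\sum_{ij}\eta_{ij}M_{ij}=Q,\qquad\tfrac12\sum_{ij}\frac{\partial M_{ij}}{\partial\eta_{ij}}=rI,\qquad\tfrac12\sum_{ij}(x^\top M_{ij}x)M_{ij}=xx^\top Q+Qxx^\top.$$
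The determinant is affine along rank-one directions, so ${\det}''[hh^\top,hh^\top]=0$ for every vector $h$. Take $h=\eta_i+se_j$, extract the coefficient of $s^2$, and sum over $i,j$. This gives, identically in $X$,
$$\tfrac12\sum_{ij}{\det}''[M_{ij},M_{ij}]=-{\det}''[Q,I].$$
Let $C$ be either $I$ or $Q$, and put $\iota=0$ or $\iota=1$ respectively. Integrating by parts in the $\eta_{ij}$, and using the last identity and its derivative in $X$, gives
$$\langle{\det}''[Q,C]\rangle=(r-\iota)\langle{\det}''[I,C]\rangle-z\langle{\det}'''[Q,I,C]\rangle+z\langle{\det}''[xx^\top Q+Qxx^\top,C]\rangle_\partial.$$
On the other hand,
$$\vartheta\langle{\det}''[I,C]\rangle=z\langle{\det}'''[Q,I,C]\rangle+z\langle(x^\top Qx)\,{\det}''[I,C]\rangle_\partial.$$
Eliminating the third derivative yields
$$\langle{\det}''[Q,C]\rangle=(r-\iota-\vartheta)\langle{\det}''[I,C]\rangle+z\langle\gamma_C\rangle_\partial,$$
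where $\gamma_C={\det}''[xx^\top Q+Qxx^\top+(x^\top Qx)I,\,C]$.

In an eigenbasis of $X\in\partial\mathcal P$ whose first vector is $x$, formula (8) gives
$$\gamma_C=\sum_{j>1}\pi_{1j}\big(3Q_{11}C_{jj}+Q_{11}C_{11}-2Q_{1j}C_{1j}\big).$$
This is nonnegative for both choices of $C$, because $Q\succeq0$. It has degree $d-2$ in $X$, so $z\langle\gamma_C\rangle_\partial\in\mathcal C$. Hence $J_0\ge\mathcal DJ_1$ and $J_1-(r-\vartheta)J_2\in\mathcal C$. Together with (13) and (14), this gives
$$F_0''\ge(r-\vartheta)\,\mathcal DJ_2.\tag{16}$$

*Averaging over $S$.* Put $h=\mathcal DJ_2$. The density of $S$ is proportional to $s^{r/2}e^{-s/2}$, and $(\vartheta h)(z/\sqrt s)=-2s\,\partial_s[h(z/\sqrt s)]$. Integration by parts gives
$$\mathbb E\big[S^{-1}\,((r-\vartheta)h)(z/\sqrt S)\big]=\mathbb E\,h(z/\sqrt S).$$
Since $F(z)=\mathbb EF_0(z/\sqrt S)$, inequality (16) implies $F''\ge\mathbb Eh(z/\sqrt S)$. Inequality (15) implies $\mathcal D(d-\vartheta)F\ge-a\,\mathbb Eh(z/\sqrt S)$. Adding $a$ times the first to the second proves (12).

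*Conclusion.* The operator in (5) and (12) is
$$(a+z^2)\partial_z^2-(d+r-2)z\,\partial_z+d(r-1).$$
It follows that $(a+z^2)^{-(d+r-2)/2}(F'q-Fq')$ is nondecreasing on $(z_*,\infty)$. This expression is $O(z^{d+1-r})$, so it tends to zero at infinity and is therefore nonpositive. Thus $F/q$ is nonincreasing on $(z_*,\infty)$. The bound on $\Pi(u,v)$ follows from (11) as in (2). ∎
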